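# Submodularity of Forum Participation from a Set Recurrence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the forum model of Sun et al., showing a thread in a user's sidebar raises the probability that the user visits it during one time slot. Their main theorem states that the expected number of participants is a monotone and submodular function of the set of users who are shown the thread. The original proof builds a layered, randomly colored graph, and later proofs for related models track arrival times along paths. We give a proof that needs neither construction. Once the random choices are fixed, the set of participants obeys a one-step recurrence that preserves unions, and the theorem follows by inclusion–exclusion for two sets. The argument covers every allocation slot, every prefix of posts and an unbounded time horizon. We also give a deterministic version of the original NP-hardness reduction.

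## Keywords

social influence, participation maximization, submodularity, additive processes.

## 1. INTRODUCTION

A post in an online forum can persuade its readers to reply, and their replies can persuade others. Recommending a thread to one user may therefore bring in many participants. Sun et al. [7] modeled this effect and asked how threads should be assigned to users' sidebars so that total participation is as large as possible.

Their main theorem says that, when the sidebar boosts visits in a single slot, the expected participation in a thread is monotone and submodular in the set of users who receive it. This makes the assignment problem an instance of social welfare maximization with submodular utilities, for which approximation algorithms are known [8].

What complicates the proof is time. A user can be persuaded only by a post that is already there when she visits, so a chain of successful influences counts only if the visits occur in a suitable order. The earlier proofs describe these chains, either by copying the network once per slot or by computing arrival times along each path.

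We observe that the chains need not be described at all. Fix the random choices. Let $V_t$ be the users scheduled to visit in slot $t$, and let $N(A)$ be the users whom some member of $A$ would persuade. After the allocation slot, the set of authors evolves by

$$A\ \longmapsto\ A\cup\bigl(V_t\cap N(A)\bigr).$$

This map preserves unions, and so does any composition of such maps.

Our contributions are the following:

*(i)* We prove the submodularity theorem of [7] from this recurrence, using no external result. The assumptions are those of [7]. In particular, the sidebar acts in one slot and does not lower the visit probability.

*(ii)* We remove the randomness from the NP-hardness reduction of [7], so that its objective can be read off directly.

## 2. RELATED WORK

**Submodularity through reachability.** Kempe, Kleinberg and Tardos [5] proved submodularity for the independent cascade model by tossing all edge coins in advance and counting reachable nodes. We take the advance tossing of coins from them. Sun et al. [7, Appendix A] extended this method to forums by also fixing the visits in advance, as we do. Mossel and Roch [6] proved submodularity for threshold models with monotone submodular activation functions, using a more delicate coupling. We do not need their theorem.

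**Diffusion with delays.** The simplest earlier proofs we know for processes of this kind are those of Chen, Lu and Zhang [1]. They treat cascades with meeting events (their Theorem 2) and with login events (their Theorem 8). Logins play the role of our visits. Both proofs fix the coins and then define a notion of reachability that accounts for elapsed time. Section 4.2 compares these arguments with ours.

**Additive processes.** Harris [3] calls a set-valued Markov process *additive* if its runs can be coupled so that the run from a union of initial sets is the union of the separate runs. The identity at the center of our proof is this property, with the sidebar set in place of the initial set. It is also implicit in the reachability proofs above. Our simplification lies in checking it directly, one slot at a time.

## 3. THE POSTING MODEL

We recall the model of [7] for one thread. There is a finite set $\mathcal U$ of users, and a virtual user $\tau\notin\mathcal U$ who stands for the content of the thread. Each pair $(u,v)$ with $u\in\mathcal U\cup\{\tau\}$ and $v\in\mathcal U$ has an influence probability $w_{u,v}\in[0,1]$. Pairs that are not edges of the influence network have $w_{u,v}=0$.

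**Visiting.** In slot $0$, only $\tau$ posts. In each slot $t\ge1$, every user who has not yet posted visits the thread independently with probability $\delta_t$.

**Posting.** A visitor $v$ in slot $t$ reads, in order, those posts from slots before $t$ that she has not yet read. The post of $u$ persuades her independently with probability $w_{u,v}$. At the first success she writes one post and takes no further part in the thread. Posts written in the same slot may be ordered arbitrarily.

Thus each user writes at most one post and reads each post at most once.

## 4. PARTICIPATION UNDER THE SIDEBAR MECHANISM

### 4.1 Problem formulation

We are given threads $T_1,\dots,T_m$, an allocation slot $s\ge1$, and the *prefix* of each thread, meaning its posts up to slot $s-1$. If $T_j$ is shown to a set $S\subseteq\mathcal U$, then in slot $s$ the members of $S$ visit it with a boosted probability $\delta^*\ge\delta_s$. All other probabilities are unchanged. We write $\mathrm{InfUser}^j(S)$ for the expected number of users in $\mathcal U$ who ever post in $T_j$.

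The prefix does not reveal which posts the silent users have already read. We allow this reading record to have any distribution that does not depend on $S$. This includes its conditional distribution given the prefix, as well as the case where the record is known.

The *participation maximization* problem asks for an assignment of threads to sidebars, with $B$ places per user, that maximizes $\sum_j\mathrm{InfUser}^j(S_j)$. Here $S_j$ is the set of users who are shown $T_j$.

### 4.2 Submodularity of $\mathrm{InfUser}^j(\cdot)$

A set function $f$ is *monotone* if $f(S)\le f(S')$ whenever $S\subseteq S'$. It is *submodular* if $f(S)+f(S')\ge f(S\cup S')+f(S\cap S')$ for all $S,S'$.

**Theorem 1** (Sun et al. [7]). *For every allocation slot $s\ge1$, every boost $\delta^*\ge\delta_s$ in that slot, and every thread $T_j$ with any prefix, the function $\mathrm{InfUser}^j(\cdot)$ is monotone and submodular.*

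Proof. (Outline). Fix all random choices, and let $P(S)$ be the final set of participants. Each slot preserves unions, so $P(S\cup S')=P(S)\cup P(S')$. Hence $|P(\cdot)|$ is monotone and submodular, and so is its expectation. Appendix A gives the complete proof. □

**Comparison with the original proof.** For a horizon of $K$ slots, the proof in [7] builds a graph with $K+2$ levels, including two extra nodes per user to simulate the boost. It colors nodes, deletes edges, identifies posting with the existence of a black path, and merges the black copies of each user. Earlier participants are treated in a separate remark. The recurrence replaces all of these steps.

**Comparison with timed paths.** The proofs in [1] avoid a layered graph. They still define arrival times along paths and rely on the equivalence between being activated and having a path that arrives on time. Checking that equivalence amounts to unrolling the one-step rule over a whole run, in both directions. We use the one-step rule alone, so paths, arrival times and the equivalence all drop out. The theorems of [1] also concern seeds that are activated outright at time $0$, so applying them here would require a translation of the boost and the prefix. In our proof these enter only through the initial step and the choice of which coins to toss.

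## 5. HARDNESS OF THREAD ALLOCATION

The other theorem of [7] shows that exact optimization is hard.

**Theorem 2** (Sun et al. [7]). *Participation maximization is NP-hard, even on instances with two threads whose functions $\mathrm{InfUser}^j(\cdot)$ can be evaluated in polynomial time.*

Proof. (Outline). We use the construction from MaxCut in [7], but with visit probability $1$ in the second slot in place of $1/2$. The process becomes deterministic, and total participation equals a constant plus the size of a cut. Appendix B gives the complete proof. □

## 6. DISCUSSION AND CONCLUSION

### 6.1 Discussion

The proof of Theorem 1 uses two features of the sidebar mechanism, and neither can be dropped. In both examples below, $s=1$ and $f=\mathrm{InfUser}^j$.

**The sidebar does not lower the visit probability.** Take one user $v$ with $w_{\tau,v}=1$, and let $\delta_t=0$ for $t>1$. Then $f(\emptyset)=\delta_1$ and $f(\{v\})=\delta^*$, so monotonicity requires $\delta^*\ge\delta_1$.

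**The sidebar acts in one slot.** Take users $a,b$ with $w_{\tau,a}=w_{a,b}=1$. Let all other weights and all $\delta_t$ be $0$. If a boost $\delta^*=1$ lasted through slots $1$ and $2$, we would have $f(\emptyset)=f(\{b\})=0$, $f(\{a\})=1$ and $f(\{a,b\})=2$. This violates submodularity.

### 6.2 Conclusion

With the random choices fixed, the new authors in a slot come from the intersection of two sets: the visitors and the users who can be persuaded. The sidebar affects only the first set in slot $s$, and only the second in later slots. Each step therefore intersects with a fixed set and preserves unions, which is why participation is submodular.

# APPENDIX

## A. PROOF OF THEOREM 1

PROOF. Monotonicity and submodularity are preserved by averaging, so we may fix the reading record at the end of slot $s-1$.

**Random choices.** Make the following independent choices once, to be used for every $S$.

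- For each pair $(u,v)$ such that $v$ has not yet read a post by $u$, put an arrow $u\to v$ with probability $w_{u,v}$. Other pairs get no arrow. Let $N(A)=\{v: u\to v\text{ for some }u\in A\}$.
- For each $v\in\mathcal U$ and $t\ge s$, draw $r_{v,t}$ uniformly from $[0,1)$. Let $V_t=\{v:r_{v,t}<\delta_t\}$ and $V^*=\{v:r_{v,s}<\delta^*\}$.

A user who has not yet posted visits in slot $s$ if she lies in $V_s\cup(S\cap V^*)$, and in slot $t>s$ if she lies in $V_t$. When $v$ reads the post of $u$, she is persuaded if and only if $u\to v$. The visit probabilities are correct because $V_s\subseteq V^*$, and no pair is consulted twice. So for each $S$ this run has the law prescribed by the model.

**Recurrence.** Fix all these choices. A visitor $v$ posts exactly when $u\to v$ for some author $u$ from an earlier slot. The condition is clearly necessary. Conversely, if it holds, then $v$ has not yet read the post of $u$: a reading before slot $s$ would exclude the arrow, and a later reading would already have made her post. So she is now persuaded, by that post or by one before it.

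Let $A_0$ be the set of authors in the prefix, and let $P_t(S)$ be the set of authors at the end of slot $t$, both including $\tau$. We have shown that

$$
\begin{aligned}
P_s(S)&=A_0\cup\Bigl(\bigl(V_s\cup(S\cap V^*)\bigr)\cap N(A_0)\Bigr),\\
P_t(S)&=P_{t-1}(S)\cup\Bigl(V_t\cap N\bigl(P_{t-1}(S)\bigr)\Bigr)\qquad(t>s).
\end{aligned}
$$

Union with a fixed set, intersection with a fixed set, and the map $N$ all distribute over unions. By induction, $P_t(S\cup S')=P_t(S)\cup P_t(S')$ for all $t\ge s$. The final set of participants $P(S)=\mathcal U\cap\bigcup_{t\ge s}P_t(S)$ therefore satisfies

$$P(S\cup S')=P(S)\cup P(S').\tag{1}$$

**Counting.** By (1), $S\subseteq S'$ implies $P(S)\subseteq P(S')$, so $|P(\cdot)|$ is monotone. For arbitrary $S,S'$, it follows that $P(S\cap S')\subseteq P(S)\cap P(S')$. Hence

$$
\begin{aligned}
|P(S)|+|P(S')|&=|P(S)\cup P(S')|+|P(S)\cap P(S')|\\
&\ge|P(S\cup S')|+|P(S\cap S')|.
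\end{aligned}
$$

Taking expectations proves the theorem. □

## B. PROOF OF THEOREM 2

PROOF. MaxCut asks for a partition of the vertices of a simple unweighted graph $(X,F)$ into two parts with as many crossing edges as possible. It is NP-hard [2, 4].

Given $(X,F)$, let $\mathcal U=X\cup F$. Set $w_{\tau,x}=1$ for each vertex $x$, and $w_{x,e}=1$ whenever $x$ is an endpoint of the edge $e$. All other weights are $0$. Take two threads, $B=s=1$, $\delta^*=\delta_2=1$, and $\delta_t=0$ for $t\ne2$.

Suppose a thread is shown to $S$. In slot $1$, exactly the users in $S\cap X$ post. In slot $2$ everyone else visits. The remaining vertex users post, and an edge user posts exactly when one of its endpoints posted in slot $1$. Nobody visits afterwards. Thus

$$\mathrm{InfUser}^j(S)=|X|+\bigl|\{e\in F: e\text{ has an endpoint in }S\}\bigr|,$$

which is computable in polynomial time.

An allocation is a partition $(S_1,S_2)$ of $\mathcal U$. It induces the cut $(S_1\cap X,\,S_2\cap X)$, and every cut arises in this way. An edge user posts in both threads if the edge crosses the cut, and in exactly one thread otherwise. Total participation is therefore $2|X|+|F|$ plus the size of the cut, so an optimal allocation yields a maximum cut. □
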